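\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MDL}{\mathrm{MDL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}

\title[Hard even with room to spare]{Modular difference logic is hard\\ even with room to spare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a system of constraints $x+k\leq y+\ell$ on the residues modulo a fixed $N$ can be satisfied with slack at least $s$ in every constraint. How much slack can be achieved efficiently? For $0\leq t\leq s$, slack $t$ can be achieved in polynomial time if $N\leq\min\{3s+2,\,4s-2t+2\}$, and the task is NP hard otherwise. Here $x$ and $y$ may be the same variable. Tolerating violations is of little help. For every fixed $N\geq40$, it is NP hard to tell satisfiable systems from systems where every assignment violates some constraint by more than $N-4\sqrt N$.
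\end{abstract}

\maketitle

\section{Introduction}

This paper is about the following question. A system of difference constraints in machine arithmetic is known to be satisfiable with room to spare. Can one find a solution, or at least an assignment that misses no constraint by much?

Bj{\o}rner, Blass, Gurevich and Musuvathi~\cite{BBGM} introduced modular difference logic (MDL) as a model of the comparisons that programs perform. They proved that satisfiability modulo $N$ is NP complete for $N\geq4$, and for strict inequalities when $N\geq9$. Gange, S{\o}ndergaard, Stuckey and Schachte~\cite{GSSS} proved strong NP completeness for modular difference constraints and developed a complete method and a faster incomplete one. These hardness results concern exact satisfiability. They leave room for the hope that the difficulty lies in constraints that only just hold or only just fail. We know of no earlier study of this possibility.

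We determine exactly how much room an efficient algorithm needs, assuming P$\neq$NP. The answer is a third of the modulus. If a slack of at least $(N-2)/3$ is promised in every constraint, then one can find a solution in polynomial time, and even keep a slack of about $N/6$. Under any smaller promise it is NP hard to find a solution at all. Sections~\ref{sec:easy} and~\ref{sec:hard} settle every combination of a modulus, a promised slack and a nonnegative required slack. They allow the same variable on both sides of a constraint, as in the overflow test $x\leq x+1$. The result is in the spirit of the threshold for $(2+\varepsilon)$-SAT found by Austrin, Guruswami and H{\aa}stad~\cite{AGH}.

Then we allow violations. No constraint can be violated by more than $N-1$. Section~\ref{sec:violations} shows that, for any fixed $N\geq40$, it is NP hard to keep all violations within $N-4\sqrt N$, even for satisfiable systems. In 32-bit arithmetic, it is NP hard merely to avoid a constraint whose left side is at least $2^{32}-2^{16}-2$ while its right side is below $2^{16}$. The idea is to read one point of a circle on two scales, with $M$ and $M+1$ divisions. The source of hardness, prepared in Section~\ref{sec:phases}, is adapted from OpenAI's work on independent sets in 3-colorable graphs~\cite{OpenAI}.

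\section{Slack and margin}\label{sec:slack}

Let $N\geq2$, and write $i_N$ for the residue of an integer $i$ in $\{0,\dots,N-1\}$. A \emph{term} is an expression $x+k$ where $x$ is a variable and $k$ is an integer. An MDL constraint has the form
\[
 x+k\ \leq_N\ y+\ell,
\]
where the variables $x,y$ need not be distinct. Its \emph{slack} under an assignment is the integer $(y+\ell)_N-(x+k)_N$. A constraint with negative slack $-e$ is \emph{violated by} $e$.

An assignment is a \emph{$t$-solution} of a system $\Sigma$ if every constraint has slack at least $t$. Thus $0$-solutions are ordinary solutions, and $1$-solutions are the solutions of the corresponding strict inequalities. The \emph{margin} of a nonempty system is the largest $t$ for which it has a $t$-solution.

For $t\leq s$, let $\MDL_N(s,t)$ be the problem of distinguishing systems that have an $s$-solution from systems that have no $t$-solution. If this problem is NP hard, then so is the task of finding a $t$-solution when an $s$-solution is promised.

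Over the integers nothing new arises, since a demand for slack is again a difference constraint. Recall that a system of integer difference constraints is solvable if and only if its weighted constraint graph has no negative cycle, and that shortest paths then give a solution in polynomial time; see \cite[Section~2]{BBGM}.

In the rest of this section and in the next two, $0\leq t\leq s<N$, and
\[
 d=s+1,\qquad g=N-2d,\qquad \delta=s-t.
\]
The condition $N\leq\min\{3s+2,\,4s-2t+2\}$ says that $g\leq s$ and $g\leq2\delta$.

For terms $P,R$, abbreviate $P\leq_N R+s$ to $P\preceq R$. Every constraint can be written in this form. Call a term \emph{safe} under an assignment if its residue is at most $N-1-s=d+g$. Two facts follow directly from the definitions.
\begin{enumerate}
\item[(a)] $P\preceq R$ has slack $\geq s$ if and only if $P,R$ are safe and $P_N\leq R_N$.
\item[(b)] If $R$ is safe, then $P\preceq R$ has slack $\geq t$ if and only if $P_N\leq R_N+\delta$.
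\end{enumerate}

\section{Enough slack makes MDL easy}\label{sec:easy}

\begin{theorem}\label{th:easy}
Suppose that $0\leq t\leq s<N$ and $N\leq\min\{3s+2,\,4s-2t+2\}$. Given a system that has an $s$-solution, one can find a $t$-solution in polynomial time. This holds even if $N,s,t$ are given in binary as a part of the input.
\end{theorem}

\begin{proof}
If $s=0$ then $N=2$, and the system is an instance of 2-SAT. So let $s\geq1$, and write all constraints in the form $P\preceq R$.

The \emph{domain} of a variable $x$ is the set of values that make all the terms containing $x$ safe. By (a), an $s$-solution takes its values in the domains. View the residues as a cycle. Each term excludes an arc of $s$ residues, so a domain consists of arcs separated by gaps of at least $s$ residues. These arcs are computable in polynomial time. There are at most two of them, since three would require $N\geq3s+3$. Call $x$ \emph{split} if there are two.

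A safe term does not have the residue $N-1$, so no term wraps around along an arc of the domain. Represent each arc by an interval of integers. On that interval, the residue of each term is the variable plus an integer constant. The \emph{center} of an interval $[p_1,p_2]$ is $\lfloor(p_1+p_2)/2\rfloor$; translations by integers preserve centers.

A term of a split variable maps the two arcs to two subintervals of $[0,d+g]$ with at least $s$ integers between them. Hence $g\geq0$, the \emph{low} subinterval lies in $[0,g]$, and the \emph{high} one lies in $[d,d+g]$.

Take an $s$-solution and move every split variable to the center of its arc. We claim that the result is a $t$-solution. All terms remain safe, and the residue of a term that moves changes by at most $\lceil g/2\rceil\leq\delta$. By (a) and (b), this takes care of the constraints with a split variable on at most one side.

Suppose that both sides of $P\preceq R$ contain split variables. Let $[p_1,p_2]$ and $[r_1,r_2]$ be the subintervals that contain the original $P_N$ and $R_N$. By (a), $p_1\leq r_2$. Since $g<d$, it is impossible that the first subinterval is high and the second is low. In each of the other three cases, $p_2\leq r_1+g$. Therefore
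\[
 \frac{p_1+p_2}{2}\ \leq\ \frac{r_1+r_2}{2}+\delta .
\]
As $\delta$ is an integer, the same inequality holds for the centers. This proves the claim.

It remains to find a $t$-solution in which the split variables are at centers and the other variables are in their intervals. Consider a set $X$ of split variables and a choice of a center for each member of $X$. Form the integer system that consists of the bounds on the unsplit variables and the inequalities $P_N\leq R_N+\delta$ for the constraints that mention no split variable outside $X$. With an extra variable Zero to express constants, this is a system of integer difference constraints. Call the choice \emph{good} if that system is solvable.

In the constraint graph, every inequality that mentions a split variable gives an edge or a loop at Zero. A loop mentions at most two split variables. Any other simple cycle has at most two edges at Zero, and each of them mentions at most one split variable. An unsolvable system has a simple negative cycle. So a choice for all the split variables is good if and only if all its restrictions to at most two variables are good.

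Test all choices for at most two variables, and forbid each bad one by a clause. This gives an instance of 2-SAT, which is satisfiable by the claim. Solve it, and then solve the resulting integer system. By (b), the outcome is a $t$-solution.
\end{proof}

\section{Any less slack leaves MDL NP hard}\label{sec:hard}

\begin{theorem}\label{th:hard}
Fix $N,s,t$ such that $0\leq t\leq s<N$ and $N>\min\{3s+2,\,4s-2t+2\}$. Then $\MDL_N(s,t)$ is NP hard.
\end{theorem}

\begin{proof}
First we show how to restrict a variable $x$. Consider an arc of $e$ residues, where $s\leq e<N$. Choose $k$ so that the arc consists of the values with $(x+k)_N\geq N-e$. The constraint
\[
 x+k\ \leq_N\ x+k+e
\]
has slack $e-N<0$ on the arc and slack $e\geq s$ elsewhere. In this way we can \emph{confine} $x$ to any nonempty set whose gaps have at least $s$ residues each. Every $t$-solution respects the confinement, and every value in the set gives the confining constraints slack $\geq s$.

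We reduce from 3-colorability. Let $G$ be a graph, with the edges oriented arbitrarily.

Case 1: $N\geq3s+3=3d$. The colors are $0,d,2d$. Treat each vertex as a variable confined to $\{0,d,2d\}$. For each edge $(u,v)$ and each color $c$, introduce a new variable $z$ confined to $\{0,d\}$ and two constraints
\begin{equation}\label{eq:case1}
\begin{split}
 z\ &\leq_N\ u-c+s,\\
 v-c-d\ &\leq_N\ z-d-1.
\end{split}
\end{equation}
The difference of two distinct colors has its residue in $[d,N-d]$. So the first constraint has slack $\geq s$ if $u\neq c$, and slack $s-z$ if $u=c$. The second has slack $\geq s$ if $v\neq c$, and slack $z-1$ if $v=c$.

If $u=v=c$, then either value of $z$ gives one of the constraints~\eqref{eq:case1} slack $-1$. Thus a $t$-solution yields a proper coloring. Conversely, a proper coloring extends to an $s$-solution: set $z=d$ if $v=c$, and $z=0$ otherwise.

Case 2: $N\leq3s+2$. Then $2\delta<g\leq s$. The colors are $0,1,2$, added modulo~3. For each vertex $v$ and each color $c$, introduce a variable $v_c$ confined to $[0,g]\cup\{d+g\}$, a variable $v'_c$ confined to $[0,2g]$, and constraints
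\begin{equation}\label{eq:vertex}
 v_c+d\ \preceq\ v'_c+d-g,\qquad v'_c\ \preceq\ v_{c+1}.
\end{equation}
For each edge $(u,v)$ and each color $c$, introduce a new variable $z$ confined to $\{0,d\}$ and constraints
\begin{equation}\label{eq:edge}
 u_c\ \preceq\ z+g,\qquad z\ \preceq\ v_c+d.
\end{equation}
Since $N=2d+g$ and $g<d$, all the gaps have at least $s$ residues, and the confinements make all the terms in \eqref{eq:vertex} and \eqref{eq:edge} safe. Say that $v_c$ is \emph{marked} if $v_c=d+g$. In that case $(v_c+d)_N=0$. No other wrap-around occurs in these terms.

Consider a $t$-solution. If $v_c$ is not marked, then \eqref{eq:vertex} and (b) give
\[
 v_{c+1}\ \geq\ v'_c-\delta\ \geq\ v_c+g-2\delta\ >\ v_c .
\]
This cannot hold for all three $c$. So we may give $v$ a color $c$ such that $v_c$ is marked. By \eqref{eq:edge}, a marked $u_c$ forces $z\geq d-\delta>0$, and a marked $v_c$ forces $z\leq\delta<d$. Since $z\in\{0,d\}$, the coloring is proper.

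Conversely, take a proper coloring. For a vertex $v$ of color $c$, set
\[
 (v_c,v_{c+1},v_{c+2})=(d+g,\,0,\,g),\qquad
 (v'_c,v'_{c+1},v'_{c+2})=(0,\,g,\,2g).
\]
In \eqref{eq:edge}, set $z=d$ if $u$ has color $c$, and $z=0$ otherwise. Then $P_N\leq R_N$ for every constraint $P\preceq R$ in \eqref{eq:vertex} and \eqref{eq:edge}. By (a), we have an $s$-solution.
\end{proof}

\begin{remark}
Take $s=t=1$. With the same variable allowed on both sides, satisfiability of strict inequalities is polynomial time for $N\leq4$ and NP hard for $N\geq5$. Now take $s=1$ and $t=0$. For $N\geq6$, it is NP hard to solve the non-strict inequalities even when the strict ones are known to be solvable.
\end{remark}

\section{Graphs with phases}\label{sec:phases}

To force large violations we need a stronger source of hardness. Let $\T=\mathbb R/\mathbb Z$ with the usual distance, and let $C_Q\subseteq\T$ be the group of multiples of $1/Q$.

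A \emph{$Q$-graph} is a finite undirected graph with nonnegative rational edge lengths, together with an action $p\mapsto p+c$ of $C_Q$ on its vertices. We write $\dist$ for the shortest-path distance, which may be zero or infinite. A \emph{phase} is a map $\chi$ from the vertices to $\T$ that does not increase distances and satisfies $\chi(p+c)=\chi(p)+c$. A \emph{transversal} is a set of vertices that meets every orbit.

\begin{proposition}\label{pr:phase}
For every integer $K\geq2$, there are a multiple $Q$ of $K$ and a polynomial-time map from 3-CNF formulas to $Q$-graphs with the following properties. If the formula is satisfiable, then the graph has a phase. Otherwise $\dist(U,V)\leq1/K$ for all transversals $U,V$.
\end{proposition}

The method is that of~\cite{OpenAI}. The graph, the influence bounds, the lists for subchains, their alignment and the geometrically distributed coefficients all come from there. That paper treats functions that change sign under a half-turn. Our functions are only known to vary along every orbit, so we give a complete proof. Since we need no density bound, a deterministic form of alignment suffices.

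We use two known theorems. Products carry the supremum metric and the uniform probability measure, and $[r]=\{1,\dots,r\}$.

\smallskip
\emph{Label Cover} \cite{ALMSS,Raz}. An instance is a nonempty list of tests $e$, each with a left question $u_e$, a right question $v_e$ and a map $\pi_e:\Lambda\to\Lambda'$. A labeling assigns elements of $\Lambda$ to the left questions and elements of $\Lambda'$ to the right ones. It passes $e$ if $\pi_e$ takes the label of $u_e$ to the label of $v_e$. For every $\sigma>0$ there are finite $\Lambda,\Lambda'$ and a polynomial-time reduction from 3-SAT such that some labeling passes all tests if the formula is satisfiable, and no labeling passes more than a fraction $\sigma$ of them otherwise.

\smallskip
\emph{Austin's theorem} \cite[Theorem~1.1]{Austin}. For all $L,\varepsilon>0$ there is a positive integer $J(L,\varepsilon)$ such that every $L$-Lipschitz real function on a finite power of $[0,1]$ or of $\T$ is within $L^1$ distance $\varepsilon$ of a function of at most $J(L,\varepsilon)$ coordinates.

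\smallskip
Fix $K$. Call a function $H$ from a finite power of $\T$ to $[0,1]$ \emph{lively} if it is $K$-Lipschitz and its maximum and minimum differ by at least $1/2$ on every diagonal circle $\{\phi+(z,\dots,z):z\in\T\}$. The \emph{influence} $\Inf_j(H)$ is the expected absolute change of $H$ when coordinate $j$ of a random input is resampled. By the triangle inequality,
\begin{equation}\label{eq:inf}
 |\Inf_j(H)-\Inf_j(H')|\ \leq\ 2\|H-H'\|_1 .
\end{equation}

\begin{lemma}\label{le:inf}
There are $\tau\in(0,1)$ and $\kappa\geq1$, depending only on $K$, such that every lively function has a coordinate of influence $\geq\tau$ and at most $\kappa$ coordinates of influence $\geq\tau/2$.
\end{lemma}

\begin{proof}
For any real $y$, each diagonal circle has a point where $|H-y|\geq1/4$. By the Lipschitz bound, the mean of $|H-y|$ on the circle is at least $1/(16K)$. Hence resampling all the coordinates changes $H$ by at least $1/(16K)$ on average.

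Approximate $H$ within $1/(64K)$ by a function of a set $S$ of at most $J_0=J(K,1/(64K))$ coordinates. Resampling all the coordinates outside $S$ changes $H$ by at most $1/(32K)$ on average. Resampling those in $S$ one at a time, we see that their influences add up to at least $1/(32K)$. So take $\tau=1/(32KJ_0)$.

Finally, take $\kappa=J(K,\tau/5)$. By \eqref{eq:inf}, a coordinate that is not used by an approximation within $\tau/5$ has influence at most $2\tau/5$.
\end{proof}

\begin{lemma}\label{le:align}
For all $n,D\geq1$ there is $r$ with the following property. Let a set $Z(I)$ of size at most $D$ be given for every $I\subseteq[r]$ with $1\leq|I|\leq n$. Suppose that $Z(I)\cap Z(I')=\emptyset$ whenever $\max I<\min I'$. Then there are $Y\subseteq[r]$ of size $n$ and, for every object $z$, an index $o(z)\in Y$ that belongs to every $I\subseteq Y$ with $z\in Z(I)$.
\end{lemma}

\begin{proof}
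Pad the sets with fresh objects, and enumerate $Z(I)$ as $z_1(I),\dots,z_D(I)$. Color each $W\subseteq[r]$ of size at most $2n$ by the pattern of equalities $z_p(I)=z_q(I')$ with $I,I'\subseteq W$, where the elements of $W$ are named by their ranks. The number of colors is bounded in terms of $n$ and $D$. For large $r$, Ramsey's theorem, applied once for each size of $W$, gives $2n$ indices on which the truth of $z_p(I)=z_q(I')$ depends only on $p,q$ and the order type of the pair $(I,I')$. Rename these indices $1,\dots,2n$, and let $Y$ consist of the odd ones.

Fix $p$ and a size $k\leq n$. Call a position $h\leq k$ \emph{free} if $z_p(I)=z_p(I')$ for some, and hence for all, distinct $k$-sets $I,I'\subseteq[2n]$ whose increasing enumerations differ only at position $h$. Some position is not free. Otherwise we could move $\{1,\dots,k\}$ to $\{k+1,\dots,2k\}$ one element at a time, largest first, without changing $z_p$, contrary to the disjointness assumption.

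If $z$ lies in no $Z(I)$ with $I\subseteq Y$, choose $o(z)$ arbitrarily. Otherwise fix a presentation $z=z_p(I)$ with $I\subseteq Y$, and let $o(z)$ be an element $i$ of $I$ at a position that is not free. Suppose that $z=z_q(I')$ where $I'\subseteq Y$ and $i\notin I'$. Obtain $I''$ from $I$ by replacing $i$ with $i+1$. The pairs $(I,I')$ and $(I'',I')$ have the same order type. So $z_p(I'')=z_q(I')=z_p(I)$, contrary to the choice of $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:phase}]
\emph{The constants.} Take $\tau,\kappa$ from Lemma~\ref{le:inf}, an integer $m\geq4K/\tau$, and $\lambda=1/(3\kappa)$. Give each $h\in\{0,\dots,m\}$ a probability proportional to $\lambda^h$. Choose $n$ so large that $n$ independent samples include the value $m$ with probability at least $1/2$. Put
\[
 \varepsilon=\frac{\tau}{5n(m+1)^n},\qquad D=(m+1)^nJ(nK,\varepsilon).
\]
Let $Q$ be a multiple of $K$ with $K/Q\leq\varepsilon$. Take $r$ from Lemma~\ref{le:align}. Reduce the given formula to Label Cover with $\sigma<1/(4^rD^2)$.

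\emph{The graph.} The questions are arranged in layers, as in~\cite{DGKR}. For $i\in[r]$, a \emph{tuple of layer $i$} consists of $i-1$ right questions followed by $r-i$ left questions. Its label set is $L_i=(\Lambda')^{i-1}\times\Lambda^{r-i}$. A \emph{chain} is any sequence $e_1,\dots,e_{r-1}$ of tests. It determines tuples
\[
 T_i=(v_{e_1},\dots,v_{e_{i-1}},u_{e_i},\dots,u_{e_{r-1}})
\]
and maps $\pi_{ij}:L_i\to L_j$ for $i\leq j$. The map $\pi_{ij}$ applies $\pi_{e_h}$ in each position $h$ with $i\leq h<j$ and leaves the other positions alone.

The vertices are the pairs $(T,w)$ where $T$ is a tuple of some layer $i$ and $w:L_i\to C_Q$. The group acts by adding a constant to $w$. Join $(T,w)$ to $(T,w')$ by an edge whose length is the supremum distance between $w$ and $w'$. For every chain, all $i<j$ and every $w:L_j\to C_Q$, join $(T_j,w)$ to $(T_i,w\circ\pi_{ij})$ by an edge of length zero. As $r$, $Q$ and the label sets are fixed, the construction takes polynomial time.

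A labeling that passes all tests gives each tuple $T$ a label $z_T$, and $\chi(T,w)=w(z_T)$ is a phase. From now on suppose that the formula is unsatisfiable and that $U,V$ are transversals with $\dist(U,V)>1/K$. We derive a contradiction.

\emph{The functions.} The function $f(p)=\min\{1,K\dist(p,U)\}$ is $K$-Lipschitz, equals $0$ on $U$, and equals $1$ on $V$. For each tuple $T$ of layer $i$, define $F_T:\T^{L_i}\to[0,1]$ by letting $F_T(y)$ be the least of $1$ and the numbers $f(T,w)+K\|y-w\|_\infty$. This is a $K$-Lipschitz extension of $f(T,\cdot)$.

Rounding each coordinate to the nearest point of $C_Q$ changes $F_T$ by at most $\varepsilon/2$. Since $U$ and $V$ meet every orbit, $F_T$ takes a value $\leq\varepsilon/2$ and a value $\geq1-\varepsilon/2$ on every diagonal circle. So $F_T$ is lively. Rounding and the edges of length zero also give, for every chain,
\begin{equation}\label{eq:compat}
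 |F_{T_1}(y\circ\pi_{1i})-F_{T_i}(y)|\ \leq\ \varepsilon\qquad(y\in\T^{L_i}).
\end{equation}

\emph{The lists.} Consider a chain and a vector $c\in\{0,\dots,m\}^r$ whose support $I$ has between $1$ and $n$ elements. With $i=\min I$, define
\[
 G_c(\theta)=F_{T_i}\Bigl(\sum_{j\in I}\frac{c_j}{m}\,\theta_j\circ\pi_{ij}\Bigr),
 \qquad \theta_j\in[0,1]^{L_j},
\]
where the sum is reduced modulo 1. This function is $nK$-Lipschitz. Its coordinates are the pairs $(j,z)$ with $j\in I$ and $z\in L_j$. By a rule that depends only on the function $G_c$, choose a function $G'_c$ of at most $J(nK,\varepsilon)$ coordinates with $\|G_c-G'_c\|_1\leq\varepsilon$. Let $S(I)$ collect these coordinates over all $c$ with support $I$, and put
\[
 Z(I)=\{\pi_{jr}(z):(j,z)\in S(I)\}\ \subseteq\ L_r .
\]
Both sets have at most $D$ elements.

Let the chain be uniformly random. Suppose that $h=\max I<\min I'$, and condition on all tests other than $e_h$. The functions $G_c$ with support $I$ involve $e_h$ only through $u_{e_h}$, and those with support $I'$ involve it only through $v_{e_h}$. So the $h$th components of the labels in $S(I)$ and $S(I')$ give a list of at most $D$ labels to each left question and each right question respectively. If $Z(I)$ meets $Z(I')$, then $\pi_{e_h}$ takes a member of the list of $u_{e_h}$ to a member of the list of $v_{e_h}$.

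Label each question by a random member of its list, or arbitrarily if the list is empty. Every test $e_h$ for which $Z(I)$ meets $Z(I')$ is passed with probability at least $1/D^2$. Hence $Z(I)$ meets $Z(I')$ with probability at most $D^2\sigma$. There are at most $4^r$ pairs $I,I'$, so some chain satisfies the assumption of Lemma~\ref{le:align}. Fix such a chain, and obtain $Y$ and $o:L_r\to Y$ from the lemma.

\emph{A layer with coefficient zero has little influence.} From now on $c$ ranges over $\{0,\dots,m\}^Y$, extended by zeros, and $\theta=(\theta_j)_{j\in Y}$. For $\phi\in\T^Y$, put
\[
 H_{c,\theta}(\phi)=F_{T_1}\Bigl(\phi\circ o\circ\pi_{1r}+\sum_{j\in Y}\frac{c_j}{m}\,\theta_j\circ\pi_{1j}\Bigr).
\]
Every $H_{c,\theta}$ is lively because $F_{T_1}$ is. Call $c$ \emph{full} if $c_k=m$ for some $k$.

Let $c$ be full, with support $I$ and with $c_k=m$. Obtain $\theta^\phi$ from $\theta$ by replacing $\theta_k$ with the fractional part of $\theta_k+\phi\circ o\circ\pi_{kr}$. Since $c_k/m=1$, inequality \eqref{eq:compat} gives $|H_{c,\theta}(\phi)-G_c(\theta^\phi)|\leq\varepsilon$. For each $\phi$, the map $\theta\mapsto\theta^\phi$ preserves the measure. Therefore
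\[
 \E_{\theta,\phi}\,\bigl|H_{c,\theta}(\phi)-G'_c(\theta^\phi)\bigr|\ \leq\ 2\varepsilon .
\]
Now $G'_c(\theta^\phi)$ depends on $\phi$ only through the coordinates $o(z)$ with $z\in Z(I)$, and all of these lie in $I$. By \eqref{eq:inf}, $\E_\theta\Inf_j(H_{c,\theta})\leq4\varepsilon$ for every $j\in Y\setminus I$. There are at most $n(m+1)^n$ pairs $(c,j)$, and $4\varepsilon n(m+1)^n<\tau$. So we can fix $\theta$ in such a way that
\begin{equation}\label{eq:zero}
 \Inf_j(H_{c,\theta})<\tau\quad\text{whenever $c$ is full and $c_j=0$.}
\end{equation}

\emph{The contradiction.} For every full $c$, use Lemma~\ref{le:inf} to choose $j$ with $\Inf_j(H_{c,\theta})\geq\tau$. By \eqref{eq:zero}, $c_j>0$. Obtain $c^-$ by decreasing $c_j$ by one. This changes $H_{c,\theta}$ by at most $K/m\leq\tau/4$ at every point, so $\Inf_j(H_{c^-,\theta})\geq\tau/2$. By Lemma~\ref{le:inf} again, the map $c\mapsto c^-$ is at most $\kappa$-to-one.

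Sample the entries of $c$ independently from the distribution chosen at the start. The probability of a full vector $c$ is $\lambda$ times that of $c^-$. Hence the full vectors have total probability at most $\lambda\kappa=1/3$. This contradicts the choice of $n$.
\end{proof}

\section{Avoiding huge violations is NP hard}\label{sec:violations}

\begin{theorem}\label{th:violations}
Fix $N$ and $M\geq2$. Put $a=\lfloor N/M\rfloor$ and $b=\lceil N/(M+1)\rceil$, and suppose that $a>b$. Then it is NP hard to distinguish MDL systems of margin at least $a-b-1$ from MDL systems of margin at most $a+b-N$. This holds even if no variable occurs both on a left side and on a right side.
\end{theorem}

\begin{proof}
The two scales are
\[
 A_i=\lfloor iN/M\rfloor,\qquad B_j=\lfloor jN/(M+1)\rfloor\qquad(i,j\in\mathbb Z).
\]
We have $A_{i+M}=A_i+N$ and $B_{j+M+1}=B_j+N$. Since $a>b\geq1$, we have $N\geq2M$, and
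\[
 a\leq A_{i+1}-A_i\leq a+1,\qquad 1\leq B_{j+1}-B_j\leq b .
\]

Apply Proposition~\ref{pr:phase} to a given formula, with $K=2M(M+1)$. The numbers $1/M$, $1/(M+1)$ and $1/K$ lie in $C_Q$. Each vertex $p$ of the graph gets two variables $x_p$ and $y_p$. For vertices $p,q$ and integers $0\leq i<M$ and $0\leq j\leq M$, include the constraint
\begin{equation}\label{eq:main}
 x_p-A_i\ \leq_N\ y_q-B_j
\end{equation}
whenever
\begin{equation}\label{eq:near}
 \dist\Bigl(p-\frac iM,\ q-\frac j{M+1}+\frac1K\Bigr)\ \leq\ \frac1K .
\end{equation}
This system is computable in polynomial time.

Suppose that the formula is satisfiable. Take a phase $\chi$, with values represented in $[0,1)$, and set
\[
 x_p=A_{\lfloor M\chi(p)\rfloor},\qquad y_q=B_{\lfloor(M+1)\chi(q)\rfloor+1}-1 .
\]
Consider a constraint~\eqref{eq:main}. Let $\xi$ and $\eta$ be the fractional parts of $\chi(p)-i/M$ and $\chi(q)-j/(M+1)$. Put $u=\lfloor M\xi\rfloor$ and $v=\lfloor(M+1)\eta\rfloor$. Counting divisions down from the top, we get
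\begin{align*}
 (x_p-A_i)_N&=A_{i+u}-A_i\ \leq\ N-(M-u)a,\\
 (y_q-B_j)_N&=B_{j+v+1}-1-B_j\ \geq\ N-1-(M-v)b .
\end{align*}

The point of using two scales is that $u\leq v$. Indeed, by \eqref{eq:near}, $\xi$ is the fractional part of $\eta+e$ for some $e\in[0,2/K]$. So $\xi\leq\eta+2/K$, whether or not $\eta+e$ wraps around. If $u=0$, there is nothing to prove. If $u\geq1$, then
\[
 \eta\ \geq\ \frac uM-\frac1{M(M+1)}\ \geq\ \frac u{M+1},
\]
and so $v\geq u$. Since $u<M$, the slack of the constraint is at least
\[
 (M-u)(a-b)-1\ \geq\ a-b-1 .
\]

Now suppose that the formula is unsatisfiable, and consider any assignment of residues to the variables. Each $x_p$ lies in some interval $[A_{i-1},A_i)$. Let $i(p)$ be this $i$ reduced modulo $M$, so that $(x_p-A_{i(p)})_N\geq N-a-1$. Each $y_q$ lies in some interval $[B_j,B_{j+1})$. Let $j(q)$ be this $j$, so that $(y_q-B_{j(q)})_N\leq b-1$. As $p$ and $q$ range over all the vertices, the sets
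\[
 U=\Bigl\{p-\frac{i(p)}M\Bigr\},\qquad V=\Bigl\{q-\frac{j(q)}{M+1}+\frac1K\Bigr\}
\]
are transversals. By Proposition~\ref{pr:phase}, condition~\eqref{eq:near} holds for some $p,q$ with $i=i(p)$ and $j=j(q)$. The corresponding constraint has slack at most $(b-1)-(N-a-1)=a+b-N$.
\end{proof}

For $N=2^{32}$ take $M=2^{16}-1$. Then $a=2^{16}+1$ and $b=2^{16}$, and the last paragraph of the proof gives the claim about 32-bit arithmetic in the introduction.

\begin{corollary}\label{co:violations}
\begin{enumerate}
\item For every fixed $N\geq40$, it is NP hard to distinguish satisfiable systems from systems where every assignment violates some constraint by more than $N-4\sqrt N$.
\item For every $\varepsilon>0$ there is $\alpha>0$ such that, for every sufficiently large fixed $N$, it is NP hard to distinguish margin at least $\alpha N$ from margin less than $-(1-\varepsilon)N$.
\end{enumerate}
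\end{corollary}

\begin{proof}
For any $M$ we have $a-b>\frac{N}{M(M+1)}-2$. If $a>b$, then $a+b<2N/M$.

(1) Take the largest $M$ with $2M(M+1)\leq N$. Then $a>b$ and $M\geq4$. Further, $N<2(M+1)(M+2)\leq4M^2$, so that $2N/M<4\sqrt N$.

(2) Take $M\geq\max\{2,2/\varepsilon\}$, $\alpha=1/(2M(M+1))$ and $N\geq6M(M+1)$.
\end{proof}

\begin{remark}
By part (1), it is NP hard to find an assignment whose least slack is within $N-4\sqrt N$ of the margin. This is optimal up to the term $4\sqrt N$, because it is easy to come within $N-1$. Find the largest $s\geq0$ such that all left sides can be made $\leq N-1-s$ and all right sides $\geq s$. These are conditions on one variable at a time. This $s$ is at least the margin, and an assignment that meets the conditions has all slacks at least $2s+1-N\geq s-(N-1)$.
\end{remark}

\begin{remark}
Theorems~\ref{th:easy} and~\ref{th:hard} classify $\MDL_N(s,t)$ for all $t\geq0$. For negative $t$ we do not have a full classification. In particular, we do not know whether $\sqrt N$ in Corollary~\ref{co:violations} can be replaced with a function of smaller order.
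\end{remark}

\end{document}
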